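# A Sharp Size Threshold for Spurious Local Minima in Statistical Seriation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Statistical seriation asks for a matrix whose rows all become monotone under one unknown permutation of the columns. Dhull et al. [2021] proposed running projected gradient descent on a non-convex regularized least-squares objective. For noiseless $n\times d$ data with arbitrary missing entries, they proved that every stationary point is a global minimum when $n=2$ or $d\le 3$. We show that this guarantee holds if and only if $n\le 2$ or $d\le 4$. For every other size and every regularization weight $\lambda>0$, we construct a strict local minimum whose mean squared error is of order $\min\{1,\lambda nd\}^2$, the largest order possible at a stationary point. Gradient descent can therefore incur constant error on noiseless data. We also give two guarantees that hold in every size. Under full observations, every spurious stationary point can be improved by sorting a single pair of columns. Under arbitrary observations, a different, non-smooth regularizer that is computable in polynomial time has no spurious local minima.

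## 1 INTRODUCTION

Seriation is the task of arranging items in a sequence that reveals the structure of the data [Liiv, 2010]. In the monotone statistical model of Flammarion et al. [2019], the items are the columns of a matrix, and every row is non-decreasing once the columns are ordered correctly. For example, the rows may be reviewers who agree on the ranking of papers but use different rating scales. In such applications many entries are missing.

Least squares in this model involves a search over permutations. Dhull et al. [2021] avoid the search with a differentiable penalty on pairs of rows that rank a pair of columns in opposite ways. Their main guarantee is that, without noise, the penalized objective has no spurious stationary points for matrices with two rows or at most three columns. In this paper we decide the question for all remaining sizes.

### 1.1 PROBLEM FORMULATION

Let $\mathcal M$ be the set of matrices in $[0,1]^{n\times d}$ whose rows are all non-decreasing under some common permutation of the columns. In the noiseless setting, a matrix $Y\in\mathcal M$ is observed on a set $\Omega\subseteq[n]\times[d]$. Write $\|X\|_\Omega^2=\sum_{(i,j)\in\Omega}X_{ij}^2$. For a weight $\lambda\ge0$, the objective of Dhull et al. [2021] is

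$$L(A)=\|A-Y\|_\Omega^2+\lambda R(A),\qquad A\in[0,1]^{n\times d}.\tag{1}$$

The regularizer $R\ge0$, recalled in Section 2, vanishes exactly on $\mathcal M$. Since $L(Y)=0$, the global minima are the zeros of $L$.

We call $A$ *stationary* if the one-sided derivative of the objective at $A$ is non-negative in every feasible direction. Every local minimum is stationary. For (1), stationarity is equivalent to $\nabla L(A)=0$ (Lemma 7). A stationary point is *spurious* if it is not a global minimum.

### 1.2 OUR CONTRIBUTIONS

**The exact threshold** We extend the guarantee to four columns and any number of rows (Theorem 1). We then show that it fails whenever $n\ge3$ and $d\ge5$, for every $\lambda>0$ (Theorem 2).

**The size of the failure** Beyond the threshold, we determine the worst-case error of a stationary point on the observed entries, up to universal constants (Theorem 2). This order is attained at strict local minima, which trap gradient descent for an open set of data and initializations (Corollary 3). Spurious local minima also occur under random observations (Proposition 4).

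**Guarantees in every size** Under full observations, a stationary point of (1) that cannot be improved by sorting two columns is a global minimum (Proposition 5). With a bottleneck regularizer in place of $R$, every stationary point is a global minimum for all $n$, $d$, $\Omega$ and $\lambda$ (Theorem 6).

## 2 THE REGULARIZED OBJECTIVE

A quadruple $(i,i',j,k)$ *disagrees* if $(A_{ij}-A_{ik})(A_{i'j}-A_{i'k})<0$. The regularizer of Dhull et al. [2021] is

$$R(A)=\sum_{(i,i',j,k)\text{ disagrees}}(A_{ij}-A_{ik})^2(A_{i'j}-A_{i'k})^2 .$$

Write $t_+=\max\{t,0\}$. Grouping the terms by pairs of columns gives

$$R(A)=4Q(A),\qquad Q(A)=\sum_{j<k}P_{jk}P_{kj},\qquad P_{jk}=\sum_{i=1}^n(A_{ij}-A_{ik})_+^2 .$$

The *disagreement graph* $\Gamma$ has vertex set $[d]$, with an edge $\{j,k\}$ whenever $P_{jk}P_{kj}>0$. Thus $R(A)=0$ if and only if $\Gamma$ has no edges.

It is useful to read the gradient as a flow. In row $i$, define the flow from $j$ to $k$ and the net outflow of $j$ by

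$$f^i_{jk}=(A_{ij}-A_{ik})_+P_{kj},\qquad G_{ij}=\sum_{k=1}^d\big(f^i_{jk}-f^i_{kj}\big).\tag{2}$$

Then $\nabla Q=2G$, and each row of $G$ sums to zero. We say that row $i$ has the *arc* $j\to k$ if $f^i_{jk}>0$. This happens exactly when $\{j,k\}$ is an edge and $A_{ij}>A_{ik}$. Every edge appears as an arc in each of its two directions, in different rows.

## 3 RELATED WORK

**Statistical seriation** Flammarion et al. [2019] introduced the model and showed that least squares attains the minimax rate up to logarithmic factors. Pilliat et al. [2023] later attained this rate, up to polylogarithmic factors, in polynomial time; see Carpentier and Verzelen [2025] for a survey. Their estimator does not use (1), and their analysis does not concern its stationary points.

**The landscape of the seriation objective** To our knowledge, the strongest earlier result on the noiseless landscape of (1) is Theorem 2 of Dhull et al. [2021], which covers $n=2$ or $d\le3$. Like its proof, ours starts from the first-order condition. For four columns we combine the combinatorial information in this condition with inequalities between the quantities $P_{jk}$.

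**Landscapes in matrix completion** Ge et al. [2016] rule out spurious local minima for positive semidefinite matrix completion under random sampling. Ma et al. [2018] do so for a rank-one problem under a fixed design, which motivated the theorem of Dhull et al. Spurious minima for low-rank objectives under non-uniform designs were constructed by Cheng and Ge [2018] and Yalcin et al. [2021]. The latter obtain local minima through the implicit function theorem, a technique that we also use.

**Tools for ordered data** Replacing two vectors by their entrywise minimum and maximum is a standard device for submodular functions [Topkis, 1978]. For a known order, the largest violation of monotonicity is twice the error of unweighted $\ell_\infty$ isotonic regression (see Stout [2018]). Pilliat et al. [2023] extract a ranking at the smallest threshold that makes a weighted digraph acyclic. Our bottleneck regularizer uses such a threshold as a penalty.

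## 4 THEORETICAL PROPERTIES

We first locate the threshold and quantify the failure beyond it. We then present the two guarantees that do not depend on the size.

### 4.1 THE SIZE THRESHOLD

**Theorem 1.** *Suppose that $n\le2$ or $d\le4$. For every $Y\in\mathcal M$, every $\Omega\subseteq[n]\times[d]$ and every $\lambda\ge0$, all stationary points of (1) are global minima.*

Appendix B contains the proof. The new case is $d=4$ with $n\ge3$. The next result shows that no further size can be added.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. For all $n\ge3$, $d\ge5$ and $\lambda>0$, there exist $Y\in\mathcal M$, a set $\Omega$ with $|\Omega|\ge\frac8{15}nd$, and a strict local minimum $\widehat A\in(0,1)^{n\times d}$ of (1) such that*

$$\frac1{nd}\|\widehat A-Y\|_\Omega^2\ \ge\ c\,\min\{1,\lambda nd\}^2 .$$

*Conversely, in every instance, every stationary point $A$ satisfies $\frac1{nd}\|A-Y\|_\Omega^2\le16\min\{1,\lambda nd\}^2$.*

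We prove this theorem in Appendix C. The error is measured on the observed entries, where a global minimum has no error at all. For any fixed $\lambda>0$, it stays bounded away from zero as the matrix grows.

The construction rests on a $3\times5$ instance with the following observation pattern, in which $*$ marks an observed entry:

$$\Omega_0=\begin{pmatrix}*&*&\cdot&\cdot&*\\ *&*&\cdot&*&\cdot\\ \cdot&\cdot&*&\cdot&*\end{pmatrix}.\tag{3}$$

The observed values force the column order $(3,5,1,2,4)$. On their own, however, rows 2 and 3 are also compatible with the order $(1,2,3,4,5)$. At the spurious minimum, these two rows are completed nearly in this wrong order, and row 1 is nearly constant.

In this instance, consecutive columns of the true order are observed in a common row and are strictly ordered there. Hence the instance also shows that the dominance guarantee in Theorem 4 of Dhull et al. [2021], stated for two rows, does not extend to three.

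The failure is stable under perturbations of both the data and the starting point.

**Corollary 3.** *For the instance in Theorem 2, there is $\delta>0$ such that the following holds. Let $Y'\in[0,1]^{n\times d}$ satisfy $\|Y'-Y\|_F<\delta$. Run projected gradient descent on (1) with data $Y'$ and a sufficiently small constant stepsize, starting within Frobenius distance $\delta$ of $\widehat A$. Then every iterate $A$ satisfies $\frac1{nd}\|A-Y'\|_\Omega^2\ge\frac c4\min\{1,\lambda nd\}^2$.*

Nor does the existence of spurious minima require an adversarial observation set.

**Proposition 4.** *For all $n\ge3$, $d\ge5$ and $\lambda>0$, there is $Y\in\mathcal M$ with the following property. If the entries are observed independently with probability $p\in(0,1)$, then (1) has a spurious local minimum with probability at least $1-\big(1-p^8(1-p)^7\big)^{\lfloor d/5\rfloor}$.*

Both statements are proved in Appendix D.

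### 4.2 GUARANTEES IN EVERY SIZE

For distinct columns $j$ and $k$, let $T_{jk}A$ be the matrix obtained from $A$ by placing the entrywise minimum of these two columns in column $j$ and their entrywise maximum in column $k$.

**Proposition 5.** *Let $n$, $d$, $Y\in\mathcal M$ and $\lambda\ge0$ be arbitrary, and let $\Omega=[n]\times[d]$. If a stationary point $A$ of (1) satisfies $L(T_{jk}A)\ge L(A)$ for all $j\ne k$, then $A$ is a global minimum.*

To handle arbitrary $\Omega$, we change the regularizer. For an ordering $\pi$ of the columns, define

$$S_\pi(A)=\max\big\{(A_{ij}-A_{ik})_+:\ (i,j),(i,k)\in\Omega,\ j\text{ precedes }k\text{ in }\pi\big\},$$

where an empty maximum is zero. The *bottleneck regularizer* is $S(A)=\min_\pi S_\pi(A)$. It does not depend on $Y$, and it vanishes exactly when $A$ agrees on $\Omega$ with a matrix in $\mathcal M$.

Computing $S$ does not require a search over permutations. Let $\omega_{jk}$ be the largest value of $(A_{ij}-A_{ik})_+$ over the rows in which both entries are observed. For $\theta\ge0$, we have $S_\pi(A)\le\theta$ if and only if $k$ precedes $j$ whenever $\omega_{jk}>\theta$. Hence $S(A)$ is the least $\theta\ge0$ for which the digraph $\{(j,k):\omega_{jk}>\theta\}$ is acyclic. Binary search over the weights finds it in time $O(nd^2+d^2\log d)$.

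**Theorem 6.** *For all $n$, $d$, $Y\in\mathcal M$, $\Omega$ and $\lambda\ge0$, every stationary point of $\|A-Y\|_\Omega^2+\lambda S(A)$ on $[0,1]^{n\times d}$ is a global minimum.*

Appendix E contains the proofs of both results. Since $S$ is not differentiable, stationarity in Theorem 6 has the directional meaning of Section 1.1. We make no claim about weaker notions such as Clarke stationarity.

## 5 CONCLUSIONS AND DISCUSSION

The objective (1) is free of spurious stationary points on all noiseless instances exactly when $n\le2$ or $d\le4$. In all other sizes, its local minima can be as inaccurate as the first-order condition permits, up to a constant factor.

Several questions remain open. Our counterexamples use missing entries, and we do not know whether (1) can have a spurious stationary point under full noiseless observations. Our lower bound is a worst-case statement with a small constant, and it does not describe the behavior of particular initializations such as mean imputation. Finally, it would be useful to find a smooth, efficiently computable regularizer with the guarantee of Theorem 6.

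## A PRELIMINARIES

The first lemma records the first-order condition. The observation about boundary points appears, for local minima, as Lemma 6 of Dhull et al. [2021].

**Lemma 7.** *A matrix $A\in[0,1]^{n\times d}$ is stationary for (1) if and only if $\nabla L(A)=0$. For $\lambda>0$, this condition reads*

$$Y_{ij}=A_{ij}+4\lambda G_{ij}\ \text{ for }(i,j)\in\Omega,\qquad G_{ij}=0\ \text{ for }(i,j)\notin\Omega.\tag{4}$$

*Proof.* The function $L$ is continuously differentiable, with

$$\frac{\partial L}{\partial A_{ij}}=2(A_{ij}-Y_{ij})\mathbb 1\{(i,j)\in\Omega\}+8\lambda G_{ij}.$$

A point with zero gradient is stationary. Conversely, at a stationary point this derivative vanishes whenever $0<A_{ij}<1$. If $A_{ij}=1$, then no flow enters $j$ in row $i$, so $G_{ij}\ge0$. Also $A_{ij}\ge Y_{ij}$. The derivative is therefore non-negative, while stationarity requires it to be non-positive. The case $A_{ij}=0$ is symmetric. ∎

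**Lemma 8.** *Suppose that $\lambda>0$, that the rows of $Y$ are non-decreasing, and that $A$ is stationary. Then the following hold in each row $i$.*

*(a) Every arc lies on a directed path, with distinct vertices, whose first vertex has a larger index than its last vertex.*

*(b) $G_{i1}\le0\le G_{id}$.*

*Proof.* The entries of row $i$ strictly decrease along arcs, so no directed path repeats a vertex. Suppose that a path runs from $u$ to $v$ with $G_{iu}>0>G_{iv}$. By (4), both entries are observed, and $Y_{iu}>A_{iu}>A_{iv}>Y_{iv}$. Hence $u>v$.

A vertex with an outgoing arc and non-positive net outflow has an incoming arc. Likewise, a vertex with an incoming arc and non-negative net outflow has an outgoing arc. Any arc can thus be extended to a path of the kind above, which proves (a).

If $G_{i1}>0$, extending an arc out of vertex 1 forward gives such a path with $u=1$. This is impossible. The argument for $G_{id}$ is symmetric. ∎

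## B PROOF OF THEOREM 1

For $\lambda=0$ the objective is convex, so assume $\lambda>0$. Relabel the columns so that the rows of $Y$ are non-decreasing, and let $A$ be stationary. It suffices to show that $\Gamma$ has no edges. In that case $R(A)=0$ and $G=0$, and (4) gives $L(A)=0$.

We will use the following fact twice:

$(\star)$ If every edge of $\Gamma$ has the form $\{j,j+1\}$, then $\Gamma$ has no edges.

Indeed, such an edge appears as the arc $j\to j+1$ in some row. Every path with distinct vertices through this arc has increasing indices, contrary to Lemma 8(a).

### B.1 AT MOST TWO ROWS OR AT MOST THREE COLUMNS

These cases are due to Dhull et al. [2021], and we include short proofs for completeness.

For $n=1$ there are no edges. Let $n=2$, and suppose that $\Gamma$ has an edge. Among the non-isolated vertices, let $j$ maximize $A_{1j}$ and let $k$ maximize $A_{2k}$. Each neighbor of $j$ lies strictly below $j$ in row 1 and strictly above it in row 2. Hence $G_{1j}>0>G_{2j}$, and similarly $G_{2k}>0>G_{1k}$. By (4),

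$$Y_{1j}>A_{1j}\ge A_{1k}>Y_{1k},\qquad Y_{2k}>A_{2k}\ge A_{2j}>Y_{2j}.$$

This contradicts $Y\in\mathcal M$.

Now let $d\le3$. A path as in Lemma 8(a) can neither start at 1 nor end at $d$. For $d=3$, such a path through the arc $1\to3$ would need four vertices. So $\{1,3\}$ is not an edge, and $(\star)$ applies.

### B.2 FOUR COLUMNS

**Step 1: $\{1,4\}$ is not an edge.** Suppose that it is. Every row with $A_{i1}>A_{i4}$ has the arc $1\to4$. The path given by Lemma 8(a) neither starts at 1 nor ends at 4, and its first vertex exceeds its last. It must therefore be $3\to1\to4\to2$. Consequently, each row satisfies

$$A_{i1}\le A_{i4}\qquad\text{or}\qquad A_{i3}>A_{i1}>A_{i4}>A_{i2}.$$

Under either alternative,

$$(A_{i1}-A_{i3})_+\le(A_{i4}-A_{i3})_+,\qquad (A_{i2}-A_{i4})_+\le(A_{i2}-A_{i1})_+ .$$

Squaring and summing over the rows gives $P_{13}\le P_{43}$ and $P_{24}\le P_{21}$.

Since $\{1,4\}$ is an edge, some row $i$ satisfies the second alternative. In that row,

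$$f^i_{31}=(A_{i3}-A_{i1})P_{13}\le(A_{i3}-A_{i4})P_{43}=f^i_{34},$$

$$f^i_{42}=(A_{i4}-A_{i2})P_{24}\le(A_{i1}-A_{i2})P_{21}=f^i_{12}.$$

It follows that

$$G_{i1}-G_{i4}=(f^i_{12}-f^i_{42})+(f^i_{34}-f^i_{31})+2f^i_{14}>0,$$

which contradicts Lemma 8(b).

**Step 2: if $\{1,3\}$ or $\{2,4\}$ is an edge, then $\Gamma$ contains a four-cycle.** Suppose that $\{1,3\}$ is an edge, and apply Lemma 8(a) to an arc $1\to3$. Vertex 1 needs a predecessor on the path, which by Step 1 is 2. The path cannot start at 2, because it would then have to end at 1. So the path is $4\to2\to1\to3$.

Suppose instead that $\{2,4\}$ is an edge, and consider an arc $2\to4$. Vertex 4 needs a successor, which must be 3. The path cannot end at 3, because it would then have to start at 4. So the path is $2\to4\to3\to1$.

Each of the two edges thus implies the other. If either is present, then $\{1,2\}$, $\{1,3\}$, $\{2,4\}$ and $\{3,4\}$ are all edges, and some row satisfies

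$$A_{i4}>A_{i2}>A_{i1}>A_{i3}.\tag{5}$$

**Step 3: the four-cycle is impossible.** Assume the conclusion of Step 2. Since $\{1,4\}$ is not an edge, (5) implies that $A_{i4}\ge A_{i1}$ in every row. Therefore

$$P_{13}<P_{43},\qquad P_{24}\le P_{21},\tag{6}$$

where the strict inequality comes from the row in (5).

The only neighbors of vertex 1 are 2 and 3, and $G_{i1}\le0$. If $f^i_{12}>0$, then $f^i_{21}=0$, so all the inflow to vertex 1 comes from vertex 3. Thus $f^i_{12}\le f^i_{31}$ in every row. Similarly, $f^i_{13}\le f^i_{21}$. Since $\sum_i(f^i_{jk})^2=P_{jk}P_{kj}^2$, we obtain

$$P_{12}P_{21}^2\le P_{31}P_{13}^2,\qquad P_{13}P_{31}^2\le P_{21}P_{12}^2 .$$

All of these quantities are positive. Multiplying the square of the first inequality by the second and cancelling gives $P_{21}^3\le P_{13}^3$.

The only neighbors of vertex 4 are also 2 and 3, and $G_{i4}\ge0$. The same reasoning gives $f^i_{34}\le f^i_{42}$ and $f^i_{24}\le f^i_{43}$ in every row. Hence

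$$P_{34}P_{43}^2\le P_{42}P_{24}^2,\qquad P_{24}P_{42}^2\le P_{43}P_{34}^2,$$

and so $P_{43}^3\le P_{24}^3$. Together with (6), these bounds give

$$P_{13}<P_{43}\le P_{24}\le P_{21}\le P_{13},$$

which is a contradiction.

Only edges between consecutive indices remain, and $(\star)$ completes the proof. ∎

## C PROOF OF THEOREM 2

On the unit cube, (2) gives $|G_{ij}|\le nd$. By (4), every stationary point satisfies $|A_{ij}-Y_{ij}|\le\min\{1,4\lambda nd\}$ on $\Omega$. This proves the upper bound. The lower bound rests on the following lemma.

**Lemma 9.** *There is a universal constant $c_0>0$ with the following property. For every $\lambda>0$, there are matrices $Y^0,A^0\in(\frac14,\frac34)^{3\times5}$ such that $Y^0\in\mathcal M$, the matrix $A^0$ is a strict local minimum of $\|A-Y^0\|_{\Omega_0}^2+\lambda R(A)$, and*

$$\|A^0-Y^0\|_{\Omega_0}^2\ge c_0\min\{1,\lambda\}^2 .$$

### C.1 PROOF OF LEMMA 9

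We work in $\mathbb R^{3\times5}$ and rescale at the end. The plan is to find a matrix at which $G$ vanishes off $\Omega_0$, to choose the data so that this matrix is stationary, and then to check the Hessian.

Denote the three rows by $x,z,w$. Write $x_{jk}=x_j-x_k$, and define $z_{jk}$ and $w_{jk}$ in the same way. Let $\mathcal C$ be the open set defined by

$$x_5<x_3<x_1<x_4<x_2,\qquad z_1<z_2<z_3<z_5<z_4,\qquad w_3<w_1<w_2<w_4<w_5 .$$

On $\mathcal C$, the pairs $\{1,2\}$, $\{1,4\}$ and $\{3,4\}$ are not edges, and $Q$ equals the polynomial

$$(x_{13}^2+w_{13}^2)z_{13}^2+(x_{23}^2+w_{23}^2)z_{23}^2+(x_{45}^2+z_{45}^2)w_{45}^2+\sum_{jk\in\{15,24,25,35\}}x_{jk}^2\,(z_{jk}^2+w_{jk}^2).\tag{7}$$

Let $B=\sqrt{26}$. For small $\varepsilon>0$, consider matrices of the form

$$\begin{pmatrix}\varepsilon\xi_1&\varepsilon\xi_2&\varepsilon\xi_3&\varepsilon\xi_4&0\\ -21&0&s&B&B-\varepsilon^2\gamma\\ \varepsilon^2\alpha&\varepsilon^2\beta&0&t&10\end{pmatrix}.\tag{8}$$

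The seven variables $\xi_3,\xi_4,s,t,\alpha,\beta,\gamma$ parameterize the seven entries outside $\Omega_0$. Put $u=(\xi_1,\xi_2,\xi_3,\xi_4,s,t)$ and $K=(21+B)^2+100$. Substituting (8) into (7) gives $\varepsilon^2F(u)+\varepsilon^4H(u,\alpha,\beta,\gamma,\varepsilon)$, where

$$\begin{aligned}F(u)={}&(\xi_1-\xi_3)^2(21+s)^2+(\xi_2-\xi_3)^2s^2+\xi_3^2\big[(B-s)^2+100\big]\\&+(\xi_2-\xi_4)^2(26+t^2)+\xi_4^2(10-t)^2+K\xi_1^2+126\,\xi_2^2,\end{aligned}$$

and $H$ is a polynomial with

$$\begin{aligned}H|_{\varepsilon=0}={}&(21+s)^2\alpha^2-20\xi_1^2\alpha+s^2\beta^2-2\big[(\xi_2-\xi_4)^2t+10\xi_2^2\big]\beta\\&+(10-t)^2\gamma^2-2\big[(21+B)\xi_1^2+B\xi_2^2+(B-s)\xi_3^2\big]\gamma .\end{aligned}\tag{9}$$

**Step 1: the leading term.** Set $\xi_2=4$, $\xi_4=1$ and $t=1$. For all values of the other variables,

$$\tfrac12\partial_{\xi_4}F=-3\cdot27+81=0,\qquad \tfrac12\partial_tF=9-9=0 .$$

The equations $\partial_{\xi_3}F=\partial_sF=0$ read

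$$\begin{aligned}\xi_3\big[(B-s)^2+100\big]-(\xi_1-\xi_3)(21+s)^2-(4-\xi_3)s^2&=0,\\ (\xi_1-\xi_3)^2(21+s)+(4-\xi_3)^2s-\xi_3^2(B-s)&=0 .\end{aligned}$$

They hold at $\xi_1=\xi_3=s=0$, where their Jacobian in $(\xi_3,s)$ is $\operatorname{diag}(567,16)$. By the implicit function theorem, they have a smooth solution for small $\xi_1$. Expanding the two equations gives

$$\xi_3=\frac79\,\xi_1+O(\xi_1^2),\qquad 16s=\frac{49B-84}{81}\,\xi_1^2+O(\xi_1^3).$$

Since $49B>84$, we have $0<\xi_3<\xi_1$ and $s>0$ for all small $\xi_1>0$.

At the limiting point $u=(0,4,0,1,0,1)$, one half of the Hessian of $F$ in all six variables is the quadratic form

$$441(\dot\xi_1-\dot\xi_3)^2+K\dot\xi_1^2+126\,\dot\xi_3^2+16\,\dot s^2+\begin{pmatrix}\dot\xi_2&\dot\xi_4&\dot t\end{pmatrix}\begin{pmatrix}153&-27&6\\-27&108&-24\\6&-24&10\end{pmatrix}\begin{pmatrix}\dot\xi_2\\ \dot\xi_4\\ \dot t\end{pmatrix}.$$

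The displayed matrix has leading principal minors $153$, $15795$ and $73710$. Hence the form is positive definite.

Define $g_j=\frac12\partial_{\xi_j}F$ for $j=1,2$. Along the solution curve,

$$g_1=(\xi_1-\xi_3)(21+s)^2+K\xi_1,\qquad g_2=585+(4-\xi_3)s^2 .$$

We now fix a sufficiently small $\xi_1>0$, once and for all. This gives a point $u^*$ at which the derivatives of $F$ in $\xi_3,\xi_4,s,t$ vanish, and at which

$$0<\xi_3<\xi_1<1,\qquad 0<s<1,\qquad 0<g_1<1,\qquad 585<g_2<586,\qquad \nabla^2F(u^*)\succ0 .\tag{10}$$

We write $s^*$ for the value of $s$ at $u^*$.

**Step 2: stationarity in the unobserved entries.** At $u=u^*$, the function (9) is a strictly convex quadratic in $(\alpha,\beta,\gamma)$. Its minimizer satisfies

$$0<\alpha^*=\frac{10\xi_1^2}{(21+s^*)^2}<1<\beta^*=\frac{169}{(s^*)^2},\qquad \gamma^*>0 .\tag{11}$$

Keep $\xi_1$ and $\xi_2$ fixed, and consider the following seven equations in the other seven variables:

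$$\nabla_{(\xi_3,\xi_4,s,t)}\big(F+\varepsilon^2H\big)=0,\qquad \nabla_{(\alpha,\beta,\gamma)}H=0 .$$

At $\varepsilon=0$ they hold at $(u^*,\alpha^*,\beta^*,\gamma^*)$. The Jacobian there is block triangular. Its diagonal blocks are a principal submatrix of $\nabla^2F(u^*)$ and the Hessian of (9) in $(\alpha,\beta,\gamma)$, and both are positive definite.

The implicit function theorem therefore gives a solution for all small $\varepsilon$, which converges to this point as $\varepsilon\to0$. Let $A^\varepsilon$ be the corresponding matrix (8). By (10) and (11), we have $A^\varepsilon\in\mathcal C$ for small $\varepsilon>0$. Hence $Q$ coincides with (7) near $A^\varepsilon$, and the seven equations say that

$$G_{ij}(A^\varepsilon)=0\qquad\text{for all }(i,j)\notin\Omega_0 .\tag{12}$$

**Step 3: the data.** Differentiating $\varepsilon^2F+\varepsilon^4H$ in $\xi_1$ and $\xi_2$ shows that, at $A^\varepsilon$,

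$$G_{11}=\varepsilon\big(g_1+o(1)\big),\qquad G_{12}=\varepsilon\big(g_2+o(1)\big),\qquad G_{15}=-G_{11}-G_{12}.\tag{13}$$

The last identity uses (12) and the fact that each row of $G$ sums to zero.

The polynomial (7) is a sum of fourteen terms $\rho^2\sigma^2$, where $\rho$ and $\sigma$ are differences of entries, and $\sigma=O(1)$ is a difference in row 2 or row 3. These terms are of two kinds:

- In eleven terms, $\rho$ is a difference in row 1, so $\rho=O(\varepsilon)$.
- In three terms, $\rho$ is one of $w_{13},w_{23},z_{45}$, so $\rho=O(\varepsilon^2)$.

It follows that every entry of $G$ in rows 2 and 3 is $O(\varepsilon^2)$.

For $0<\mu\le1/\varepsilon$, define

$$Y_{ij}=A^\varepsilon_{ij}+\mu\,G_{ij}(A^\varepsilon)\qquad\text{for }(i,j)\in\Omega_0 .$$

In rows 2 and 3, we have $Y_{ij}=A^\varepsilon_{ij}+O(\varepsilon)$ uniformly in $\mu$. In row 1, for small $\varepsilon$, both $A^\varepsilon$ and $G$ strictly increase along the columns $5,1,2$, by (10) and (13). Thus, for all small $\varepsilon$ and all such $\mu$,

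$$Y_{15}<Y_{11}<Y_{12},\qquad Y_{21}<Y_{22}<Y_{24},\qquad Y_{33}<Y_{35}.$$

These inequalities agree with the column order $(3,5,1,2,4)$. Complete each row of $Y$ by repeating its observed values, so that it is non-decreasing in this order. For small $\varepsilon$, all entries of $Y$ and $A^\varepsilon$ are less than $600$ in absolute value.

By (12) and the choice of $Y$, the gradient of

$$J(A)=\|A-Y\|_{\Omega_0}^2+\mu\,Q(A)$$

vanishes at $A^\varepsilon$.

**Step 4: the full Hessian.** The Hessian of $J$ at $A^\varepsilon$ is the quadratic form

$$\mathcal H_\mu(V)=2\|V\|_{\Omega_0}^2+\mu\,\nabla^2Q(A^\varepsilon)[V,V].$$

We have $\mathcal H_\mu(V)=\mu\varepsilon\,\mathcal H_{1/\varepsilon}(V)+2(1-\mu\varepsilon)\|V\|_{\Omega_0}^2$. To prove positive definiteness for all $0<\mu\le1/\varepsilon$, it therefore suffices to treat $\mu=1/\varepsilon$.

Every $V\in\mathbb R^{3\times5}$ can be written uniquely as

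$$V=\sqrt\varepsilon\begin{pmatrix}v_1&v_1&v_1&v_1&v_1\\ v_2&v_3&0&v_4&v_4\\ v_5&v_5&v_5&0&v_6\end{pmatrix}+\begin{pmatrix}\varepsilon\dot\xi_1&\varepsilon\dot\xi_2&\varepsilon\dot\xi_3&\varepsilon\dot\xi_4&0\\ 0&0&\dot s&0&-\varepsilon\dot\gamma\\ \varepsilon\dot\alpha&\varepsilon\dot\beta&0&\dot t&0\end{pmatrix}.$$

Fix these fifteen coordinates, put $\dot u=(\dot\xi_1,\dots,\dot\xi_4,\dot s,\dot t)$, and let $\varepsilon\to0$. Then

$$\varepsilon^{-1}\|V\|_{\Omega_0}^2\to3v_1^2+v_2^2+\dots+v_6^2 .$$

The second derivative of a term $\rho^2\sigma^2$ in the direction $V$ is

$$2\sigma^2\dot\rho^2+8\rho\sigma\dot\rho\dot\sigma+2\rho^2\dot\sigma^2,$$

where $\dot\rho$ and $\dot\sigma$ are the corresponding differences of entries of $V$.

For a term of the first kind, $\rho=\varepsilon(\xi_j-\xi_k)$ and $\dot\rho=\varepsilon(\dot\xi_j-\dot\xi_k)$, with $\xi_5=\dot\xi_5=0$. In the limit of $\dot\sigma$, only the contributions of $\dot s$ and $\dot t$ survive. After division by $\varepsilon^2$, the sum over these eleven terms therefore converges to $\nabla^2F(u^*)[\dot u,\dot u]$.

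For a term of the second kind, $\rho=O(\varepsilon^2)$, and $\dot\rho$ equals $\varepsilon\dot\alpha$, $\varepsilon\dot\beta$ or $\varepsilon\dot\gamma$. Its second derivative is $2\sigma^2\dot\rho^2+O(\varepsilon^3)$.

Altogether, $\varepsilon^{-1}\mathcal H_{1/\varepsilon}(V)$ converges to

$$2\big(3v_1^2+v_2^2+\dots+v_6^2\big)+\nabla^2F(u^*)[\dot u,\dot u]+2(21+s^*)^2\dot\alpha^2+2(s^*)^2\dot\beta^2+162\,\dot\gamma^2 .$$

By (10), this form is positive definite in the fifteen coordinates. Pointwise convergence of quadratic forms implies convergence of their matrices, so $\mathcal H_{1/\varepsilon}$ is positive definite for all small $\varepsilon$. Hence $A^\varepsilon$ is a strict local minimum of $J$.

**Step 5: rescaling.** Choose a universal constant $\varepsilon_0\in(0,1]$ such that Steps 2–4 apply, and $G_{12}(A^\varepsilon)\ge\varepsilon$, for all $0<\varepsilon\le\varepsilon_0$. Given $\lambda>0$, set

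$$\tau=\frac1{2400},\qquad \mu=4\lambda\tau^2,\qquad \varepsilon=\min\{\varepsilon_0,1/\mu\}.$$

Obtain $A^0$ and $Y^0$ from $A^\varepsilon$ and $Y$ by applying the map $r\mapsto\frac12+\tau r$ to each entry. The new entries lie in $(\frac14,\frac34)$, and $Y^0\in\mathcal M$.

The function $R=4Q$ is invariant under translations and homogeneous of degree four. Under this change of variables, the objective in the lemma equals $\tau^2J$, so $A^0$ is a strict local minimum. Finally,

$$Y^0_{12}-A^0_{12}=\tau\mu\,G_{12}(A^\varepsilon)\ge\tau\min\{\mu\varepsilon_0,1\}\ge4\tau^3\varepsilon_0\min\{1,\lambda\}.$$

The lemma follows with $c_0=(4\tau^3\varepsilon_0)^2$. ∎

### C.2 EXTENSION TO ALL SIZES

Let $a=\lfloor n/3\rfloor$ and $b=\lfloor d/5\rfloor$, so that $ab\ge nd/45$. Apply Lemma 9 with weight $\lambda ab$, and let $L^0$ be the resulting $3\times5$ objective.

Replace each entry of $Y^0$ and $A^0$ by a constant $a\times b$ block, and observe the blocks that correspond to $\Omega_0$. To both matrices, append $d-5b$ columns with all entries $0.9$, and then $n-3a$ rows with all entries $0.5$. Observe the whole set $E$ of appended entries. This defines $Y\in\mathcal M$, a matrix $\widehat A\in(0,1)^{n\times d}$, and a set $\Omega$ with $|\Omega|\ge\frac8{15}nd$.

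For any $n\times d$ matrix $A$, form a random $3\times5$ submatrix $A'$ as follows. Choose one row from each of the three row groups and one column from each of the five column groups, independently and uniformly. An entry outside $E$ is selected with probability $1/(ab)$. A quadruple from two different row groups and two different column groups is selected with probability $1/(ab)^2$. Dropping the non-negative penalties of all other quadruples gives

$$L(A)\ \ge\ ab\,\mathbb E\big[L^0(A')\big]+\|A-Y\|_E^2 .\tag{14}$$

Equality holds at $A=\widehat A$, because none of the dropped quadruples disagrees there.

Let $A\ne\widehat A$ be sufficiently close to $\widehat A$. Then $L^0(A')\ge L^0(A^0)$ for every choice of $A'$, with strict inequality when $A'\ne A^0$. Either $A'\neq A^0$ with positive probability, or $A$ differs from $\widehat A$ on $E$. In both cases (14) gives $L(A)>L(\widehat A)$. Thus $\widehat A$ is a strict local minimum, and

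$$\frac1{nd}\|\widehat A-Y\|_\Omega^2\ \ge\ \frac{ab}{nd}\,c_0\min\{1,\lambda ab\}^2\ \ge\ \frac{c_0}{45^3}\min\{1,\lambda nd\}^2 .\qquad∎$$

## D PROOFS OF COROLLARY 3 AND PROPOSITION 4

### D.1 PROOF OF COROLLARY 3

Choose $0<r\le\frac12\|\widehat A-Y\|_\Omega$ such that the closed Frobenius ball of radius $r$ around $\widehat A$ lies in the cube, and $\widehat A$ is the unique minimizer of $L$ on it. Choose a level $\ell$ strictly between $L(\widehat A)$ and the minimum of $L$ on the shell $r/2\le\|A-\widehat A\|_F\le r$.

Let $L'$ be the objective with data $Y'$. By uniform continuity, there is $\delta\in(0,r/2)$ with the following property. Whenever $\|Y'-Y\|_F<\delta$, we have $L'>\ell$ on the shell, and $L'<\ell$ within distance $\delta$ of $\widehat A$.

The gradient of $L'$ is bounded and Lipschitz on the cube, uniformly in $Y'$. For a small enough stepsize, each projected gradient step therefore has length less than $r/2$ and does not increase $L'$. The iterates can neither enter the shell nor jump over it, so they stay within distance $r/2$ of $\widehat A$. Each iterate $A$ then satisfies

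$$\|A-Y'\|_\Omega\ge\|\widehat A-Y\|_\Omega-r\ge\tfrac12\|\widehat A-Y\|_\Omega .\qquad∎$$

### D.2 PROOF OF PROPOSITION 4

Let $b=\lfloor d/5\rfloor$, and take $Y^0$ and $A^0$ from Lemma 9 with weight $\lambda/b^2$. Divide the first $5b$ columns into $b$ groups of five. In group $h\in[b]$, let the first three rows of $Y$ be the image of $Y^0$ under the entrywise map $r\mapsto(h-1+r)/b$. Set the other entries of that group to $(h-\frac12)/b$, and set all entries of any remaining columns to 1. The groups take values in disjoint intervals, so $Y\in\mathcal M$.

In each group, independently, the first three rows have the observation pattern $\Omega_0$ with probability $p^8(1-p)^7$. Suppose that this happens in some group $h$. Obtain $\widehat A$ from $Y$ by replacing that $3\times5$ block with the image of $A^0$ under the same map.

The terms of $L$ that involve only this block sum to a rescaled copy of the objective in Lemma 9. Their sum thus has a local minimum with positive value at $\widehat A$. All other terms of $L$ are non-negative and vanish at $\widehat A$. Hence $\widehat A$ is a spurious local minimum. ∎

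## E PROOFS OF PROPOSITION 5 AND THEOREM 6

In both proofs, relabel the columns so that the rows of $Y$ are non-decreasing.

### E.1 PROOF OF PROPOSITION 5

As in Appendix B, it suffices to take $\lambda>0$ and show that $\Gamma$ has no edges. Suppose that $\{j,k\}$ is an edge with $j<k$. We show that $T_{jk}$ strictly decreases $L$.

Since $Y_{ij}\le Y_{ik}$ for all $i$, the rearrangement inequality shows that $T_{jk}$ does not increase the data term. It reduces the contribution of the pair $\{j,k\}$ to $Q$ from a positive value to zero.

It remains to consider the pairs $\{j,l\}$ and $\{k,l\}$ for a third column $l$. Let $u$ and $v$ be columns $j$ and $k$ minus column $l$. These two pairs contribute $\phi(u)+\phi(v)$ to $Q$, where

$$\phi(u)=\sum_{i\ne i'}(u_i)_+^2\,(-u_{i'})_+^2 .$$

After $T_{jk}$ is applied, they contribute $\phi(u\wedge v)+\phi(u\vee v)$, where $\wedge$ and $\vee$ denote the entrywise minimum and maximum. Each summand of $\phi$ is a non-decreasing function of one coordinate times a non-increasing function of another. Applying the rearrangement inequality to each summand gives

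$$\phi(u\wedge v)+\phi(u\vee v)\le\phi(u)+\phi(v).$$

Hence $L(T_{jk}A)<L(A)$, contrary to the assumption. ∎

### E.2 PROOF OF THEOREM 6

The objective is $\min_\pi L_\pi$, where each function $L_\pi(A)=\|A-Y\|_\Omega^2+\lambda S_\pi(A)$ is convex. Let $A$ be stationary, and call $\pi$ *active* if $S_\pi(A)=S(A)$.

For an active $\pi$, the function $L_\pi$ bounds the objective from above, with equality at $A$. Its derivatives at $A$ in feasible directions are therefore non-negative. By convexity, $A$ minimizes $L_\pi$ over the cube.

Choose an active $\pi$ with the fewest inversions, and suppose that it is not the identity. Then some column $k$ immediately precedes a column $j<k$ in $\pi$. There are two cases.

**Case 1: $A_{ij}\le A_{ik}$ in every row where both entries are observed.** Exchanging $j$ and $k$ in the ordering does not increase $S_\pi(A)$. This produces an active ordering with fewer inversions, which is a contradiction.

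**Case 2: $A_{ij}>A_{ik}$ in some row $i$ where both entries are observed.** Replace these two entries by their average. This preserves their sum and reduces their difference $A_{ij}-A_{ik}$ from a positive value to zero. Since $Y_{ij}-Y_{ik}\le0$, the data term strictly decreases.

Every other column either precedes both $j$ and $k$ in $\pi$ or follows both. Thus each new difference appearing in $S_\pi$ is either zero or an average of two old ones, and $S_\pi$ does not increase. This contradicts the fact that $A$ minimizes $L_\pi$.

The identity ordering is therefore active. The objective at $A$ equals $L_{\mathrm{id}}(A)\le L_{\mathrm{id}}(Y)=0$, so $A$ is a global minimum. ∎
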